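\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\SM}{\mathcal{SM}_2}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\bg}{\mathbf g}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Multiclass separability in SCDT space]{Multiclass Linear Separability in Signed Cumulative Distribution Transform Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

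\begin{abstract}
This paper determines when one linear classifier can distinguish many signal classes in the domain of the Signed Cumulative Distribution Transform. For every convex group of warps we construct affine scores, computed from one signal per class, that separate any number of entire classes of sign-changing signals, provided only that no class meets the closure of another. This condition is also necessary. For finite training sets from $k$ arbitrary classes, we show that separability always holds if and only if the group contains the equilibrium maps of its nonlinear networks with at most $k$ nodes. Closed groups meet this requirement for all $k$. In general it becomes strictly stronger with each class: for every $k\ge2$ there is a convex group of smooth warps for which $k$ classes can always be separated and $k+1$ cannot.
\end{abstract}

\maketitle

\section{Introduction}

Linear classifiers are among the most widely used decision rules in signal analysis and machine learning. Such a classifier gives each class an affine score and assigns an input to the class whose score is highest. Multinomial logistic regression and linear discriminant analysis both produce rules of this form. They tend to perform poorly on signals that have been shifted, stretched or otherwise warped, because the warped copies of a template are far from forming a convex set.

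The Cumulative Distribution Transform (CDT) \cite{PKKR} and its signed extension, the SCDT of Aldroubi, D\'iaz Mart\'in, Medri, Rohde and Thareja \cite{SCDT}, address this difficulty. The SCDT records the masses and the quantile functions of the positive and negative parts of a signal. A warp $g$ leaves the masses unchanged and acts on the quantile functions by
\[
(f^+,f^-)\longmapsto(g\circ f^+,\,g\circ f^-).
\]
This expression is linear in $g$, so convex families of warps generate convex classes. By the Hahn--Banach theorem, finite samples from \emph{two} disjoint classes can then be separated by a hyperplane \cite[Theorem 3.7]{SCDT}.

The experiment that accompanies this theorem in \cite{SCDT} has \emph{three} classes, and here convexity no longer settles the matter. Disjoint convex sets arranged like the blades of a pinwheel can be separated two at a time, and yet admit no linear classifier. We therefore ask:
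\begin{quote}
\emph{Do the classes of a generative model fit together in SCDT space in such a way that a single linear classifier separates all of them?}
\end{quote}

To illustrate the answer, allow all warps, and consider sign-changing integrable signals whose support is a compact interval. Each class contains a distinguished two-valued signal on $[-1,1]$, a generalized square wave. However severely a signal is warped, its SCDT remains strictly closer to that of its own square wave than to that of any other class (Proposition \ref{prop:proto}). Thus a continuum of classes is separated by one linear rule. We will show that every convex group of warps has a rule of this kind.

\subsection{Related work}
Linear separability for two classes goes back to \cite{PKKR} for the CDT and to \cite{SCDT} for the SCDT. The arguments there show that two convex hulls are disjoint. This gives a continuous separating functional for finite samples, but need not give one for entire classes. Two-class results for linear optimal transport are proved in \cite{MC,KKCM}. Aldroubi, Li and Rohde \cite{ALR} observed that a convex group partitions transform space into convex classes, and gave many examples of such groups; see \cite{LRR} for signed signals.

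The multiclass guarantees that we know of use a further nonlinear step. The nearest subspace classifier of \cite{Rub} has quadratic scores, and assumes that each class avoids the linear span of every other class. In \cite{BBB} the transform of each input is normalized by its mean and standard deviation in order to remove affine warps. We use this normalization for the affine group, but apply it only to the templates.

That pairwise separability is weaker than joint separability is classical, and so is the treatment of the latter by linear programming \cite{BM}. A polyhedral partition comes from a linear classifier when its cells are the linearity regions of a convex function \cite{Aur}. Our proof of Theorem \ref{thm:whole} constructs such a function in infinite dimensions. For the group of all warps the construction reduces to the rearrangement inequality \cite{HLP}, which underlies one-dimensional polar factorization \cite{Bre}. The solvability of monotone networks is also classical \cite{Duf,Rh}, and reductions to smaller networks have been studied for flows driven by potential differences \cite{KPRS}. We are not aware of an earlier connection between networks and the separability of signal classes.

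\subsection{Contributions}
We prove three main results about convex groups of warps.
\begin{enumerate}[(1)]
\item For entire classes of sign-changing signals, pairwise separability implies joint separability, whatever the number of classes. The score of a class is computed from any one of its members and does not depend on the competing classes (Theorem \ref{thm:whole} and Corollary \ref{cor:whole}).
\item For finite training sets, we characterize the groups for which $k$ distinct classes can always be separated (Theorem \ref{thm:finite}). They include all closed convex groups and their subgroups of $C^r$ diffeomorphisms.
\item No number of classes decides the next one (Theorem \ref{thm:hier}). In particular, the two-class theorem of \cite{SCDT} does not extend to three classes, even for convex groups of smooth warps.
\end{enumerate}
The group hypothesis cannot be dropped. For the bounded set of translations and dilations used in the experiment of \cite{SCDT}, we exhibit four disjoint classes that no linear classifier separates.

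\subsection{Outline}
Section \ref{sec:main} states the main theorems and Section \ref{sec:app} applies them to particular families of warps. Section \ref{sec:sum} is a summary. The proofs are in Section \ref{sec:proofs}, and the facts they need about orbits and networks are proved in the Appendix.

\section{Linear Classifiers for Signal Classes}\label{sec:main}

In this section we recall the setting of \cite{SCDT}. We then treat entire classes, and finally finite training sets.

\subsection{The transform and the generative model}
A \emph{signal} is a finite signed Borel measure $\nu$ on $\R$ with $\int x^2\,d|\nu|<\infty$. We write $\SM$ for the set of signals and $\nu=\nu^+-\nu^-$ for the Jordan decomposition. A signal is \emph{two-signed} if $\nu^+\ne0$ and $\nu^-\ne0$.

Fix a probability measure $\mu_0$ on $\R$ without atoms. For a nonzero finite positive measure $\rho$, let $\rho^\star$ be the non-decreasing function, unique $\mu_0$-a.e., such that $\rho^\star_\#\mu_0=\rho/\|\rho\|$. Put $0^\star=0$. The SCDT is the injective map
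\[
\nu\longmapsto\widehat\nu=\big((\nu^+)^\star,\|\nu^+\|,(\nu^-)^\star,\|\nu^-\|\big)\in\mathcal E:=\big(L^2(\mu_0)\times\R\big)^2 .
\]
We give $\SM$ the metric $D_S(\nu,\eta)=\|\widehat\nu-\widehat\eta\|_{\mathcal E}$.

A \emph{warp} is an increasing homeomorphism of $\R$. By the composition property \cite[Proposition 3.1]{SCDT}, a warp $g$ satisfies
\begin{equation}\label{eq:comp}
\|(g_\#\nu)^\pm\|=\|\nu^\pm\|,\qquad \big((g_\#\nu)^\pm\big)^\star=g\circ(\nu^\pm)^\star\quad\text{if }\nu^\pm\neq0 .
\end{equation}
For a set $\HH$ of warps, the \emph{class} of a template $\nu$ is
\[
\cS_{\nu,\HH}=\{\eta\in\SM:\ F_\eta=F_\nu\circ h\text{ for some }h\in\HH\},
\]
where $F_\nu(x)=\nu((-\infty,x])$. The condition $F_\eta=F_\nu\circ h$ says that $\eta=(h^{-1})_\#\nu$. We call $\HH$ a \emph{convex group} if it is a group under composition and is stable under convex combinations. Its classes then partition $\SM$. One example is $\Aff=\{x\mapsto ax+b:a>0,\ b\in\R\}$.

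Convergence of warps always means locally uniform convergence to a warp, and $\HH$ is \emph{closed} if it contains all such limits of its elements. By monotonicity, it is enough to check convergence on a dense set. Composition, inversion and convex combination are continuous operations.

\begin{definition}\label{def:sep}
A family $(\mathcal A_i)$ of subsets of $\SM$, finite or infinite, is \emph{linearly separable} if there are continuous affine functionals $\ell_i$ on $\mathcal E$ such that
\[
\ell_i(\widehat\eta)>\ell_j(\widehat\eta)\qquad\text{whenever }\eta\in\mathcal A_i\text{ and }j\ne i .
\]
\end{definition}

\subsection{Classifiers for entire classes}
The Hahn--Banach theorem gives no direct help with entire classes. Their transforms have empty interior, and if $\HH\supseteq\Aff$, any two classes with the same masses are at distance zero. Nevertheless the following holds.

\begin{theorem}\label{thm:whole}
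Let $\HH$ be a convex group of warps. To each two-signed signal $\nu$ one can assign a continuous affine functional $\ell_\nu$ on $\mathcal E$, depending only on the class $\cS_{\nu,\HH}$, so that
\[
\ell_\nu(\widehat\eta)\le\ell_\eta(\widehat\eta)\qquad\text{for all two-signed }\nu,\eta,
\]
with equality if and only if $\eta$ belongs to the $D_S$-closure of $\cS_{\nu,\HH}$.
\end{theorem}

The functionals are given by the formulas \eqref{eq:ell}, \eqref{eq:aff} and \eqref{eq:Lambda}. The only ties they produce are those that continuity makes unavoidable, and so we obtain an exact criterion.

\begin{corollary}\label{cor:whole}
For any family of classes of two-signed signals under a convex group, the following are equivalent.
\begin{enumerate}[(i)]
\item The family is linearly separable.
\item Every two classes in the family are linearly separable.
\item No class in the family meets the closure of another.
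\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:one}
Both statements also hold for nonzero positive measures, and thus for the CDT. However, one-signed and two-signed classes cannot be mixed. For $\HH=\Aff$, the classes of $\delta_0$, $\delta_0-\delta_1$ and $\delta_1-\delta_0$ have transforms
\[
\{(x,1,0,0)\},\qquad\{(x,1,y,1):x<y\},\qquad\{(x,1,y,1):x>y\},
\]
where $x,y$ are constant functions. Any two of them are separable. If $\ell_1,\ell_2,\ell_3$ separated all three, then $\ell_1-\ell_2$ and $\ell_1-\ell_3$ would be positive on the first set, which is a line, and hence independent of $x$. Then $\ell_2-\ell_3$ could not detect the sign of $x-y$.
\end{remark}

\subsection{Classifiers for finite training sets}
Distinct classes can have the same closure. This happens, for instance, if $\HH$ consists of all smooth diffeomorphisms and two templates with support $\R$ differ by a warp with a corner. The theorem of \cite{SCDT} still separates finite samples from two such classes. We now ask whether the same is true for more classes. In this subsection signals need not be two-signed.

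Call a convex group \emph{$k$-separating} if every family of at most $k$ finite sets, drawn from distinct classes, is linearly separable. This property is governed by the following objects.

\begin{definition}\label{def:net}
A \emph{network} with nodes $1,\dots,n$ consists of warps $g_{ij}$ and weights $\lambda_{ij}\ge0$, for $i\ne j$. We require that $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for every $i$, and that the edges of positive weight form a connected graph on the nodes. An \emph{equilibrium} is a vector $x\in\R^n$ with
\begin{equation}\label{eq:net}
\sum_{j\ne i}\lambda_{ij}\,g_{ij}(x_i)=\sum_{j\ne i}\lambda_{ji}\,g_{ji}(x_j),\qquad i=1,\dots,n .
\end{equation}
By Lemma \ref{lem:net}, the equilibria are the vectors $(\sigma_1(x),\dots,\sigma_n(x))$, $x\in\R$, for uniquely determined warps $\sigma_1=\id,\sigma_2,\dots,\sigma_n$. We call these warps the \emph{equilibrium maps}.
\end{definition}

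\begin{theorem}\label{thm:finite}
A convex group $\HH$ is $k$-separating if and only if it contains the equilibrium maps of every network that has at most $k$ nodes and warps $g_{ij}\in\HH$.
\end{theorem}

With two nodes we have $\sigma_2=g_{21}^{-1}\circ g_{12}$, which explains why two classes never pose a problem. With more nodes the equations are implicit, and each new node imposes a new condition on the group.

\begin{theorem}\label{thm:hier}
For every $k\ge2$ there is a convex group of $C^\infty$ diffeomorphisms of $\R$ that is $k$-separating but not $(k+1)$-separating. The failure occurs for training sets with at most $k$ signals in each class.
\end{theorem}

For $k=2$ this gives three classes, with two training signals in each, that no linear classifier labels correctly.

\section{Properties and Applications}\label{sec:app}

\subsection{Closed groups}
For closed groups the conditions in Section \ref{sec:main} simplify. Examples are the translations, the dilations, $\Aff$, the group of all warps, the warps fixing a given set pointwise, and the warps satisfying $g(x+1)=g(x)+1$.

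\begin{corollary}\label{cor:closed}
Let $\HH$ be a closed convex group of warps.
\begin{enumerate}[(i)]
\item $\HH$ is $k$-separating for every $k$. So is its subgroup of $C^r$ diffeomorphisms, for $r=1,2,\dots,\infty$.
\item The family of all classes of two-signed signals that have no atoms and have support $\R$ is linearly separable.
\end{enumerate}
\end{corollary}

\subsection{A nearest prototype rule}
For the group of all warps the classifier can be expressed through the metric alone. Given a two-signed $\nu$ without atoms, define its \emph{prototype} by
\[
\nu^\sharp=(h_\nu)_\#\nu,\qquad h_\nu=\frac{F_{\nu^+}}{\|\nu^+\|}+\frac{F_{\nu^-}}{\|\nu^-\|}-1 .
\]
Write $m_\nu=(\|\nu^+\|,\|\nu^-\|)$ and $d_\nu(s,t)=(\nu^+)^\star(s)-(\nu^-)^\star(t)$.

\begin{proposition}\label{prop:proto}
Let $\nu,\eta$ be two-signed signals without atoms. The prototype $\nu^\sharp$ is supported on $[-1,1]$, where it has a density taking only the values $\|\nu^+\|$ and $-\|\nu^-\|$. It does not change when $\nu$ is warped, and
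\begin{equation}\label{eq:proto}
D_S(\eta,\nu^\sharp)^2-D_S(\eta,\eta^\sharp)^2=|m_\eta-m_\nu|^2+2\iint_{\{d_\nu d_\eta<0\}}|d_\eta|\,d\mu_0\,d\mu_0 .
\end{equation}
This quantity is positive unless $\nu^\sharp=\eta^\sharp$. If both supports are compact intervals, then $\nu^\sharp=\eta^\sharp$ exactly when $\eta=g_\#\nu$ for some warp $g$.
\end{proposition}

Choosing the nearest prototype is a linear rule, since the term $\|\widehat\eta\|^2$ cancels from every comparison. Formula \eqref{eq:proto} gives its exact margin in terms of the pairs of positive and negative mass that the two signals place in opposite orders.

\subsection{Bounded translations and dilations}
The experiment in \cite{SCDT} draws its warps from
\[
\HH_0=\{t\mapsto at+b:\ 3/4\le a\le2,\ |b|\le1/4\}.
\]
The set $\HH_0^{-1}=\{t\mapsto\alpha t+\beta:\ 1/2\le\alpha\le4/3,\ |\beta|\le\alpha/4\}$ is convex, but it is not a group. If two-signed templates lie in distinct classes of $\Aff$, then their $\HH_0$-classes are linearly separable by \eqref{eq:ell} and \eqref{eq:aff}. This covers the noiseless version of that experiment. Disjointness of the $\HH_0$-classes, which suffices for two classes, is not enough in general.

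\begin{proposition}\label{prop:box}
Every two-signed signal has four affine copies $\nu_0,\dots,\nu_3$ whose classes $\cS_{\nu_i,\HH_0}$ are pairwise disjoint and contain two-element subsets that are not linearly separable.
\end{proposition}

\section{Summary and Conclusions}\label{sec:sum}

The classes of a convex group were known to be convex in SCDT space. Theorem \ref{thm:whole} shows that they also fit together: up to closure, the two-signed classes are the decision regions of one linear classifier. One example per class determines this classifier, and a new class can be added without changing the existing scores.

For classes that share a closure, only finite samples can be separated, and the number of classes then matters. Theorem \ref{thm:finite} identifies the obstruction as a network whose equilibrium maps leave the group, and Theorem \ref{thm:hier} shows that it can first appear at any number of classes greater than two. By Corollary \ref{cor:closed}, the groups for which it appears are never closed.

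All of these results concern exact signals. Since distinct classes may be at distance zero, there is no uniform margin in general. The effects of additive noise and of sampling, and the corresponding questions for images, are left open.

\section{Proofs of results}\label{sec:proofs}

Let $(T,\mu)$ be the disjoint union of two copies of $(\R,\mu_0)$, so that $\mu(T)=2$. Let $X_\nu\in L^2(T)$ equal $(\nu^+)^\star$ on the first copy and $(\nu^-)^\star$ on the second, and write $\widehat\nu=(X_\nu,m_\nu)$. For two-signed $\nu$ and a group $\HH$, equation \eqref{eq:comp} shows that the transform of $\cS_{\nu,\HH}$ is $C_{X_\nu}\times\{m_\nu\}$, where
\[
C_X=\{g\circ X:g\in\HH\}\cap L^2(T).
\]

\subsection{Proofs for Section \ref{sec:main}}
We begin with some terminology and one lemma. Let $\HH\ne\Aff$ be a convex group, acting on $\R^n$ coordinatewise. Let $K$ be the closed set of points fixed by all of $\HH$, and call the components of $\R\setminus K$ \emph{gaps}. A \emph{link} from a gap $I$ to a gap $J$ is an affine bijection $\theta$ of $\R$, increasing or decreasing, such that
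\[
\theta(I)=J\qquad\text{and}\qquad g\circ\theta=\theta\circ g\ \text{ on $I$ for all }g\in\HH .
\]
The identity is a link from each gap to itself, and inverses of links are links. We say that $y\in\R^n$ is \emph{compatible} with $x\in\R^n$ if the following implications hold, together with those obtained by replacing $\le$ with $\ge$:
\begin{enumerate}
\item[(C1)] $x_i\le a\Rightarrow y_i\le a$, for every $i$ and every $a\in K$;
\item[(C2)] $x_j\le\theta(x_i)\Rightarrow y_j\le\theta(y_i)$, whenever $i\ne j$, $x_i,x_j\notin K$, and $\theta$ is a link from the gap of $x_i$ to the gap of $x_j$.
\end{enumerate}
Lemma \ref{lem:interp} states that such a $y$ lies in the closure of the orbit of $x$. The next lemma extends this to $L^2(T)$. Its last step uses the median, following the familiar relation between majority operations and conditions on pairs \cite{BP}.

\begin{lemma}\label{lem:L2}
Let $\HH\ne\Aff$ be a convex group and let $X,Y\in L^2(T)$. If $(Y(s),Y(t))$ is compatible with $(X(s),X(t))$ for a.e.\ $(s,t)\in T^2$, then $Y\in\overline{C_X}$.
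\end{lemma}

\begin{proof}
\emph{Step 1: if a Lipschitz warp $g$ is a limit of warps $h_n\in\HH$, then $g\circ X\in\overline{C_X}$.}
For a warp $h$ and $0<\eps<1$, consider the Yosida-type regularization
\[
h^{[\eps]}=\big((1-\eps)h^{-1}+\eps\,\id\big)^{-1}.
\]
It is $\eps^{-1}$-Lipschitz, it belongs to $\HH$ if $h$ does, and it converges to $h$ as $\eps\to0$. Evaluating $(1-\eps)h^{-1}+\eps\,\id$ at $x$ and at $h(x)$ shows that $h^{[\eps]}(x)$ lies between $x$ and $h(x)$.

For fixed $\eps$, the functions $h_n^{[\eps]}\circ X\in C_X$ converge pointwise to $g^{[\eps]}\circ X$ and are dominated by a constant plus $|X|/\eps$. Hence $g^{[\eps]}\circ X\in\overline{C_X}$. Now let $\eps\to0$, with dominating function $|X|+|g\circ X|$.

\emph{Step 2: there are Lipschitz warps $g_n\in\HH$ with $g_n\circ X\to Y$ a.e.}
Let $t_1,t_2,\dots$ be independent random points of $T$ with law $\mu/2$. Compatibility involves at most two coordinates at a time. Therefore, almost surely, $(Y(t_i))_{i\le n}$ is compatible with $(X(t_i))_{i\le n}$ for every $n$.

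Consider the countably many sets $B=\{l/r\le Y<(l+1)/r\}$, where $l\in\mathbb Z$ and $r$ is a positive integer. For a.e.\ $t\in B$, both
\[
\{s\in B:X(s)\le X(t)\}\qquad\text{and}\qquad\{s\in B:X(s)\ge X(t)\}
\]
have positive measure. By Fubini's theorem we can fix a sample with the compatibility property above such that, for every $B$ and a.e.\ $t\in B$, both sets contain a sample point.

By Lemma \ref{lem:interp} there are $g_n\in\HH$ with $|g_n(X(t_i))-Y(t_i)|<1/n$ for $i\le n$. Replacing $g_n$ by a suitable $g_n^{[\eps]}$, we may assume that it is Lipschitz. Since $g_n$ is increasing, for a.e.\ $t$ and every $r$ the upper and lower limits of $g_n(X(t))$ are within $1/r$ of $Y(t)$.

\emph{Step 3: convergence in norm.}
The pointwise median $g_{n,p}=\med(\id,g_n,g_p)$ is a Lipschitz warp that fixes $K$ pointwise. It commutes with the links, because affine bijections commute with the median. By Lemma \ref{lem:interp} it is a limit of elements of $\HH$, so Step 1 gives $g_{n,p}\circ X\in\overline{C_X}$.

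The median of three numbers lies between any two of them. Letting $p\to\infty$, with dominating function $|X|+|g_n\circ X|$, we obtain $\med(X,g_n\circ X,Y)\in\overline{C_X}$. Letting $n\to\infty$, with dominating function $|X|+|Y|$, we obtain $Y\in\overline{C_X}$.
\end{proof}

\subsubsection{Proofs of Theorem \ref{thm:whole} and Corollary \ref{cor:whole}}

\begin{proof}[Proof of Theorem \ref{thm:whole}]
Let $X,Y$ range over the functions $X_\nu$ with $\nu$ two-signed. We will construct continuous affine functionals $\Lambda_X$ on $L^2(T)$, unchanged when $X$ is replaced by an element of $C_X$, such that
\begin{equation}\label{eq:goal}
\Lambda_X(Y)\le\Lambda_Y(Y),\quad\text{with equality if and only if }Y\in\overline{C_X}.
\end{equation}
The theorem then follows by setting
\begin{equation}\label{eq:ell}
\ell_\nu(Y,m)=\Lambda_{X_\nu}(Y)+2\langle m_\nu,m\rangle-|m_\nu|^2,
\end{equation}
because $\ell_\eta(\widehat\eta)-\ell_\nu(\widehat\eta)=\Lambda_{X_\eta}(X_\eta)-\Lambda_{X_\nu}(X_\eta)+|m_\eta-m_\nu|^2$.

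Suppose first that $\HH=\Aff$. The function $X=X_\nu$ is not constant, since $\nu^+\perp\nu^-$. Denoting its mean by $\bar X$, put
\begin{equation}\label{eq:aff}
\Lambda_X(Y)=\frac{\langle X-\bar X,\,Y\rangle}{\|X-\bar X\|}.
\end{equation}
This functional is invariant under $\Aff$. The Cauchy--Schwarz inequality gives $\Lambda_X(Y)\le\|Y-\bar Y\|=\Lambda_Y(Y)$. For nonconstant $Y$, equality means that $Y\in C_X$, and the only other points of $\overline{C_X}$ are constants. This proves \eqref{eq:goal}.

From now on let $\HH\ne\Aff$. For a finite set $L$ of affine functions on $\R^2$, let $L_p$ be the set of its members that are largest at $p$, and let $A^L_p$ be their average. Then
\begin{equation}\label{eq:test}
A^L_p(q)\le A^L_q(q),\quad\text{with equality if and only if }L_p\subseteq L_q .
\end{equation}
Call $L$ a \emph{test} if $L_{g(p)}=L_p$ for all $p\in\R^2$ and $g\in\HH$. Writing $p=(x,y)$, we use tests of two kinds.

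For $a\in K$, the set $L=\{x-a,\ a-x\}$ is a test. The inclusion $L_p\subseteq L_q$ is condition (C1) for $a$ and the first coordinate.

For a link $\theta$ from $I=(a,b)$ to $J$, put $v=\theta^{-1}(y)$ and
\[
L=\{x-v,\quad v-x,\quad 2a-x-v,\quad x+v-2b\},
\]
omitting any function that involves an infinite endpoint. These functions are largest, respectively, on
\[
\{x\ge v,\,x\ge a,\,v\le b\},\quad\{v\ge x,\,v\ge a,\,x\le b\},\quad\{x,v\le a\},\quad\{x,v\ge b\}.
\]
Each $g\in\HH$ fixes the endpoints of $I$ and $J$, so it preserves the signs of $x-a$, $x-b$, $v-a$ and $v-b$. These signs determine membership in the four regions, unless $x,v\in I$. In that case $g$ sends $(x,v)$ to $(g(x),g(v))$, and so it also preserves the sign of $x-v$. Thus $L$ is a test. For $p\in I\times J$, the inclusion $L_p\subseteq L_q$ implies (C2) for $\theta$.

Countably many tests suffice. Every subset of $\R$ has a countable subset that approximates each of its points both from above and from below, constant sequences being allowed. Indeed, one takes a countable dense subset and adds the countably many points that are isolated on one side. If (C1) holds on such a subset of $K$, then it holds on $K$ by passing to the limit.

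For the links from $I$ to $J$, fix $x_0\in I$. The group is transitive on $I$ by Lemma \ref{lem:orbit}, and $\theta(g(x_0))=g(\theta(x_0))$. Hence inequalities and convergence between links at $x_0$ carry over to every point of $I$. Moreover, affine maps that converge on $I$ converge on $\R$. Applying the preceding observation to the set of values $\theta(x_0)$, we find countably many links for which (C2) implies (C2) for all links from $I$ to $J$. There are only countably many pairs of gaps.

Enumerate the selected tests as $L^1,L^2,\dots$, and choose $c_n>0$ such that $c_n|l(q)|\le2^{-n}(1+|q|)$ for all $l\in L^n$ and $q\in\R^2$. For arbitrary $X,Y\in L^2(T)$ define
\begin{equation}\label{eq:Lambda}
\Lambda_X(Y)=\sum_n c_n\iint_{T^2}A^{L^n}_{(X(s),X(t))}\big(Y(s),Y(t)\big)\,d\mu(s)\,d\mu(t).
\end{equation}
These functionals are affine and Lipschitz in $Y$, uniformly in $X$. They are invariant because each $L^n$ is a test. By \eqref{eq:test},
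\[
\Phi(Y):=\Lambda_Y(Y)=\max_X\Lambda_X(Y),
\]
so $\Phi$ is convex and Lipschitz. It agrees with $\Lambda_X$ on $C_X$, and therefore on $\overline{C_X}$.

Conversely, suppose that $\Lambda_X(Y)=\Phi(Y)$. Then $L^n_{(X(s),X(t))}\subseteq L^n_{(Y(s),Y(t))}$ for all $n$ and a.e.\ $(s,t)$. Using this for both $(s,t)$ and $(t,s)$, we see that the hypothesis of Lemma \ref{lem:L2} holds. Hence $Y\in\overline{C_X}$, which proves \eqref{eq:goal}.
\end{proof}

For positive measures, as in Remark \ref{rem:one}, the same proof applies with $T$ a single copy of $(\R,\mu_0)$. In \eqref{eq:aff} one then sets $\Lambda_X=0$ when $X$ is constant.

\begin{proof}[Proof of Corollary \ref{cor:whole}]
Clearly (i) implies (ii). If a continuous functional is positive on one class and negative on another, then the first class misses the closure of the second. Thus (ii) implies (iii). Under (iii), the functionals of Theorem \ref{thm:whole} satisfy Definition \ref{def:sep}.
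\end{proof}

\subsubsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
Assume that $\HH$ contains the equilibrium maps. Let $\mathcal D_i\subseteq\cS_{\nu_i,\HH}$, for $1\le i\le n$ with $n\le k$, be finite sets that are not linearly separable. We show that two of the classes coincide.

For $\eta\in\mathcal D_i$ and $j\ne i$, form the vector in $(\mathcal E\times\R)^n$ with entry $(\widehat\eta,1)$ in position $i$, entry $-(\widehat\eta,1)$ in position $j$, and zeros elsewhere. No continuous linear functional is positive on all of these finitely many vectors, so $0$ lies in their convex hull. Collecting the terms with the same $(i,j)$, we obtain numbers $\lambda_{ij}\ge0$, not all zero, and convex combinations $\xi_{ij}$ of transforms of signals in $\cS_{\nu_i,\HH}$, such that
\begin{equation}\label{eq:circ}
\sum_j\lambda_{ij}=\sum_j\lambda_{ji},\qquad\sum_j\lambda_{ij}\,\xi_{ij}=\sum_j\lambda_{ji}\,\xi_{ji}\qquad\text{for every }i .
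\end{equation}
Restrict to a connected component with at least two nodes, and relabel. By \eqref{eq:comp} and the convexity of $\HH$, each $\xi_{ij}$ is the transform of $(g_{ij})_\#\nu_i$ for some $g_{ij}\in\HH$. This defines a network, with equilibrium maps $\sigma_i\in\HH$.

The mass coordinates of \eqref{eq:circ} say that $(\|\nu_i^\pm\|)_i$ is an equilibrium of the network with the same weights and identity warps. Those equilibria are the constant vectors, by the uniqueness in Lemma \ref{lem:net}. Hence all $m_{\nu_i}$ are equal. For each sign with nonzero mass, \eqref{eq:circ} also says that $((\nu_i^\pm)^\star(t))_i$ solves \eqref{eq:net} for a.e.\ $t$. Therefore $(\nu_2^\pm)^\star=\sigma_2\circ(\nu_1^\pm)^\star$, and $\nu_2=(\sigma_2)_\#\nu_1$ belongs to the class of $\nu_1$.

Conversely, suppose that a network with at most $k$ nodes and warps in $\HH$ has an equilibrium map outside $\HH$. Let $\nu$ have density $x\omega(x)$, where $\omega>0$ is continuous and decays so quickly that all the measures
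\[
\nu_i=(\sigma_i)_\#\nu,\qquad\eta_{ij}=(g_{ij})_\#\nu_i
\]
are signals. Since $\nu$ has support $\R$, \eqref{eq:comp} shows that a warp $g$ is determined by $g_\#\nu$. Hence the $\nu_i$ do not all lie in one class. Let $\kappa(i)$ denote the class of $\nu_i$, which contains each $\eta_{ij}$. By connectedness, $\kappa(i)\ne\kappa(j)$ for some pair with $\lambda_{ij}>0$.

If functionals $\ell_\kappa$ separated the signals $\eta_{ij}$ by class, we would have
\[
0<\sum_{i\ne j}\lambda_{ij}\big(\ell_{\kappa(i)}-\ell_{\kappa(j)}\big)(\widehat{\eta}_{ij})
=\sum_i\sum_{j\ne i}\Big(\lambda_{ij}\,\ell_{\kappa(i)}(\widehat{\eta}_{ij})-\lambda_{ji}\,\ell_{\kappa(i)}(\widehat{\eta}_{ji})\Big).
\]
But \eqref{eq:net} gives \eqref{eq:circ} with $\xi_{ij}=\widehat\eta_{ij}$, so every inner sum vanishes. Thus $\HH$ is not $k$-separating.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:hier}}
Put $N=k+1\ge3$, and let $E$ be the set of ordered pairs of distinct elements of $\{1,\dots,N\}$. For a tuple of warps $\bg=(g_e)_{e\in E}$, let $\sigma_i[\bg]$ be the equilibrium maps of the network with these warps and all weights equal to $1$. We call it the \emph{target} network.

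Define formal expressions, called \emph{words}, by recursion.
\begin{itemize}
\item Each $e\in E$ is a word, called a \emph{letter}.
\item If $u,v$ are words and $t\in[0,1]$, then $u\circ v$, $u^{-1}$ and $(1-t)u+tv$ are words.
\item Given the weights of a network with at most $k$ nodes, and a word in place of each of its warps, each of its equilibrium maps is a word.
\end{itemize}
Substituting $g_e$ for $e$ turns a word $w$ into a warp $w[\bg]$. By Lemma \ref{lem:net}, this warp depends continuously on $\bg$. Let $\cG$ be the group of $C^\infty$ diffeomorphisms of $\R$ that equal the identity outside $(0,1)$. By the same lemma, $\cG$ is stable under all of the operations above.

The next lemma says that no formula reduces the target network to smaller ones. Its starting point, that generic functions satisfy only the relations forced on them, is borrowed from model theory \cite{Zil}, although no result from that subject is needed.

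\begin{lemma}\label{lem:word}
No word $w$ satisfies $w[\bg]=\sigma_2[\bg]$ for all $\bg\in\cG^E$.
\end{lemma}

\begin{proof}
Suppose that $w$ is such a word. Different occurrences of an expression in $w$ will count as different subwords. Evaluating $w[\bg]$ at $x$ assigns an \emph{input} and an \emph{output} to each subword. In particular, if an equilibrium map has input $z$, then the subword on its edge $(a,b)$ has input $z_a$, where $(z_1,z_2,\dots)$ is the equilibrium with $z_1=z$. Three facts follow from the definitions and Lemma \ref{lem:net}, by induction.
\begin{itemize}
\item As functions of $x$, all inputs and outputs belong to $\cG$. They depend smoothly on $x$ and on any finite number of parameters on which $\bg$ depends smoothly.
\item Given the input of a subword $u$, the inputs and outputs inside $u$ are the unique solution of a system of equations. The tuple $\bg$ enters this system only through the equations $\text{output}=g_e(\text{input})$ for the letters in $u$.
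\item The immediate subwords of a word fall into at most $k$ \emph{blocks}, the members of each block having the same input. There are two blocks for a composition, one for an inverse or a convex combination, and one for each node of a network.
\end{itemize}

An occurrence of a letter $e$ with input $y$ makes the \emph{query} $(e,y)$. To these we add the \emph{target queries} $\big((i,j),\sigma_i[\bg](x)\big)$, and we say that such a query belongs to node $i$. Choose $(\bg^0,x^0)\in\cG^E\times(0,1)$ so that the total number of distinct queries is as large as possible. Let $Q$ be the set of queries at $(\bg^0,x^0)$, and let $P_u\subseteq Q$ be the set of those made by the letters in a subword $u$. A subset of $Q$ \emph{visits} node $i$ if it contains a target query belonging to $i$.

For $q=(e,y)\in Q$ choose $\beta_q\in C_c^\infty(0,1)$ with $\beta_q(y)=1$, vanishing near every $y'\ne y$ such that $(e,y')\in Q$. For small $\eps\in\R^Q$ put
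\[
g_e^\eps=g_e^0+\sum_{q=(e,y)\in Q}\eps_q\beta_q\in\cG .
\]
Queries that are distinct at $(\eps,x)=(0,x^0)$ remain distinct nearby. By maximality, queries that coincide there also coincide nearby.

If $z(\eps,x)$ is an input, an output, or one of the functions $\sigma_i[\bg^\eps](x)$, define its sensitivity to $q$ by
\[
c_q(z)=\frac{\partial z/\partial\eps_q}{\partial z/\partial x}(0,x^0).
\]
Because coincidences persist, the input of a letter that makes a target query of node $i$ has the same sensitivities as $\sigma_i$.

\smallskip
\emph{Claim 1. If $q\notin P_u$, then $c_q$ has the same value on all inputs and outputs of $u$ and of its subwords.}

Vary only $\eps_q$ and $x$. When the input of $u$ is near its initial value, the unperturbed evaluation of $u$ applies no letter at a point where that letter has been changed. By uniqueness, it is also the perturbed evaluation. Hence each of the quantities in the claim is a smooth function of the input of $u$, and this function does not depend on $\eps_q$. The chain rule gives the claim.

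\smallskip
\emph{Claim 2. For $i\ne j$, the set $\{q:c_q(\sigma_i)\ne c_q(\sigma_j)\}$ visits all $N$ nodes.}

Given a node $a$, choose $b\in\{i,j\}$ with $b\ne a$, and let $q$ be the target query with letter $(a,b)$. At $(0,x^0)$ put $\gamma_l=c_q(\sigma_l)$ and $f_{lr}=(g^0_{lr})'(\sigma_l)\,\partial_x\sigma_l>0$. Differentiating \eqref{eq:net} in $x$ gives $\sum_rf_{lr}=\sum_rf_{rl}$. Differentiating it in $\eps_q$ then gives
\[
\sum_{r\ne l}f_{rl}\,(\gamma_l-\gamma_r)=\delta_{lb}-\delta_{la},\qquad l=1,\dots,N.
\]
If $\gamma$ attained its maximum at some $l\ne b$, the equation at $l$ would force $\gamma$ to be constant, contradicting the equation at $b$. So $b$ is the only maximum point, and $\gamma_i\ne\gamma_j$.

\smallskip
\emph{Claim 3. For every subword $u$, the set $P_u$ visits at most one node.}

This is clear for letters. Assume that it holds for the immediate subwords of $u$. Suppose that $u'$ and $u''$ lie in the same block, and that $P_{u'}$ and $P_{u''}$ visit different nodes $i$ and $j$. Since $u'$ and $u''$ have the same input, Claim 1 gives $c_q(\sigma_i)=c_q(\sigma_j)$ for all $q\notin P_{u'}\cup P_{u''}$. By Claim 2, $P_{u'}\cup P_{u''}$ visits $N\ge3$ nodes, contrary to the inductive hypothesis.

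Thus each block visits at most one node, and $P_u$ visits at most $k<N$ nodes. If it visited two, Claims 1 and 2 would show that it visits all $N$. This proves Claim 3.

\smallskip
Finally, the input of $w$ is $\sigma_1$ and its output is $\sigma_2$. By Claims 1 and 2, $P_w$ visits all $N$ nodes. This contradicts Claim 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hier}]
Choose a sequence $\bg^1,\bg^2,\dots$ that is dense in $\cG^E$ for the uniform metric. Define $C^\infty$ diffeomorphisms $g_e^*$ by
\[
g_e^*(x)=n+g_e^n(x-n)\quad\text{for }x\in[n,n+1],\ n\ge1,\qquad g_e^*(x)=x\quad\text{for }x\le1 .
\]
Let $\HH$ be the set of all warps $w[\bg^*]$. By the definition of words and Lemma \ref{lem:net}, this is a convex group of $C^\infty$ diffeomorphisms. It is $k$-separating by Theorem \ref{thm:finite}.

The operations used to form words, and the equilibrium maps of the target, commute with conjugation by translations. For networks this follows from $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$. They also commute with restriction to an interval whose endpoints are fixed by all the warps. If $\sigma_2[\bg^*]=w[\bg^*]$ for some word $w$, restriction to $[n,n+1]$ would therefore give $\sigma_2[\bg^n]=w[\bg^n]$ for every $n$. By continuity this would hold on all of $\cG^E$, contradicting Lemma \ref{lem:word}.

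Hence $\sigma_2[\bg^*]\notin\HH$, and the signals $\eta_{ij}$ in the proof of Theorem \ref{thm:finite} cannot be separated by class. Since $\HH$ is $k$-separating, they occupy $k+1$ distinct classes, with at most $k$ signals in each.
\end{proof}

\subsection{Proofs for Section \ref{sec:app}}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
(i) Consider a network with warps in $\HH$. If $\HH=\Aff$, the equations \eqref{eq:net} are affine, and so are the $\sigma_i$. Otherwise, the $\sigma_i$ fix $K$ pointwise by Lemma \ref{lem:net}, and hence preserve each gap. Let $\theta$ be a link from $I$ to $J$, and let $x\in I^n$ be an equilibrium. Since $\theta$ is affine, commutes with the $g_{ij}$ on $I$, and $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$, the vector $(\theta(x_i))_i$ is again an equilibrium. Thus the $\sigma_i$ commute with the links. They belong to $\HH$ by Lemma \ref{lem:interp} and closedness. If the $g_{ij}$ are $C^r$ diffeomorphisms, so are the $\sigma_i$. Now apply Theorem \ref{thm:finite}.

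(ii) Let $\nu,\eta$ be signals of the stated kind, with $\eta$ in the closure of $\cS_{\nu,\HH}$. By Corollary \ref{cor:whole}, it suffices to show that $\eta\in\cS_{\nu,\HH}$. We have $m_\eta=m_\nu$, and there are $g_n\in\HH$ with $g_n\circ X_\nu\to X_\eta$ a.e. The set $A$ on which $g_n$ converges carries $|\nu|$, so it is dense. The limit $\varphi$ is non-decreasing on $A$ and satisfies $X_\eta=\varphi\circ X_\nu$ a.e. It is strictly increasing, because $\nu$ has support $\R$ and $\eta$ has no atoms. Its range is dense, because $\eta$ has support $\R$. Hence $\varphi$ extends to a warp, and $g_n\to\varphi$. So $\varphi\in\HH$ and $\eta=\varphi_\#\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proto}]
Since $\nu$ has no atoms, the function $R_\nu=h_\nu\circ X_\nu$ pushes $\mu$ forward to Lebesgue measure on $[-1,1]$, and
\begin{equation}\label{eq:rank}
R_\nu(s)=\frac12\int_T\sgn\big(X_\nu(s)-X_\nu(t)\big)\,d\mu(t).
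\end{equation}
The map $h_\nu$ is injective outside its countably many intervals of constancy, which are $|\nu|$-null. Hence the measures $(h_\nu)_\#\nu^\pm$ are mutually singular, and the transform of $\nu^\sharp$ is $(R_\nu,m_\nu)$. The two normalized parts of $\nu^\sharp$ add up to Lebesgue measure on $[-1,1]$, so their densities are indicator functions. Invariance under warps follows from \eqref{eq:rank}.

Because $\|R_\nu\|=\|R_\eta\|$, the left side of \eqref{eq:proto} equals $|m_\eta-m_\nu|^2+2\langle R_\eta-R_\nu,X_\eta\rangle$. Write $\Delta X=X(s)-X(t)$. Using \eqref{eq:rank} and symmetrizing in $s$ and $t$, we get
\[
2\langle R_\eta-R_\nu,X_\eta\rangle=\frac12\iint_{T^2}\big(|\Delta X_\eta|-\sgn(\Delta X_\nu)\,\Delta X_\eta\big)\,d\mu\,d\mu .
\]
Both differences are nonzero a.e. The integrand is $2|\Delta X_\eta|$ where they have opposite signs, and $0$ elsewhere. By monotonicity, opposite signs occur only when $s$ and $t$ lie in different copies of $\R$, and the two possible orders contribute equally. This proves \eqref{eq:proto}.

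If the right side of \eqref{eq:proto} vanishes, then the masses agree and the signs agree a.e., so $\nu^\sharp=\eta^\sharp$ by \eqref{eq:rank}. Finally, if the support of $\nu$ is a compact interval, then the restriction of $h_\nu$ to it extends to a warp. Thus $\nu^\sharp$ is a warped copy of $\nu$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:box}]
Let $\nu$ be two-signed. For $u>0$ and $v\in\R$, let $\nu_{u,v}$ be the signal with distribution function $F_\nu(ut+v)$. Its transform is $\big((X_\nu-v)/u,\,m_\nu\big)$. Distinct parameters give distinct signals, because $X_\nu$ is not constant. The $\HH_0$-class of $\nu_{u,v}$ corresponds to the rectangle
\begin{equation}\label{eq:rect}
[3u/4,\,2u]\times[v-u/4,\,v+u/4].
\end{equation}
If $\ell$ is affine on $\mathcal E$, then $u\,\ell(\widehat{\nu}_{u,v})$ is affine in $(u,v)$. It is therefore enough to rule out separation by affine functions of the parameters.

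Use the coordinates $100(u-1,v)$, and let $R(x,y)=(-y,x)$. The four quadrants
\[
Q_i=R^i\{(x,y):x\le1,\ y\ge2\},\qquad i\in\mathbb Z/4\mathbb Z,
\]
are pairwise disjoint. Each $Q_i$ contains a rectangle \eqref{eq:rect} that shares its corner. This rectangle has $u\ge0.49$, so its sides are longer than $24$ in the new coordinates. It therefore contains $R^ip$ and $R^ip'$, where $p=(1,2)$ and $p'=(-4,2)=2Rp$.

Suppose that affine functions $l_i$ separate these four pairs, and put $l=\sum_il_i\circ R^i$. For $z\in\{p,p'\}$ and $j\ne0$, summing the inequalities $l_i(R^iz)>l_{i-j}(R^iz)$ over $i$ gives $l(z)>l(R^jz)$. The linear part $L$ of $l$ then satisfies both $L(p)>L(Rp)$ and
\[
2L(Rp)=L(p')>L(R^{-1}p')=2L(p),
\]
which is impossible.
\end{proof}

\section{Appendix}

\subsection{Orbits of a convex group}
Let $\HH\ne\Aff$ be a convex group of warps, with fixed set $K$, gaps and links as in Section \ref{sec:proofs}. Two points $x,y\notin K$ are \emph{linked} if $y=\theta(x)$ for a link $\theta$ from the gap of $x$ to the gap of $y$.

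\begin{lemma}\label{lem:orbit}
The group $\HH$ is transitive on each gap. If $x_1,\dots,x_n\notin K$ and no two of these points are linked, then the orbit of $(x_1,\dots,x_n)$ is open in $\R^n$.
\end{lemma}

\begin{proof}
All orbits are convex. The orbit of a point outside $K$ is thus a nondegenerate interval disjoint from $K$, which each $g\in\HH$ maps onto itself. Its finite endpoints are fixed, so it is a gap.

An orbit in $\R^n$ with an interior point is open, because $\HH$ acts by homeomorphisms. Suppose that the orbit $O$ of $(x_1,\dots,x_n)$ has empty interior, and pass to a minimal subtuple with this property. Then $n\ge2$. By minimality, $O$ has dimension $n-1$ and lies in a hyperplane $\sum_ic_iy_i=c$ with all $c_i\ne0$. Let $I_i$ be the gap of $x_i$.

If $n=2$, this hyperplane is the graph of an affine bijection $\theta$ with $\theta(h(x_1))=h(x_2)$ for all $h\in\HH$. By transitivity, $\theta$ is a link from $I_1$ to $I_2$, contrary to the hypothesis.

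Let $n\ge3$, and let $y$ be a relative interior point of $O$. For $g\in\HH$ put $\varphi_i(u)=c_i\big(g(y_i+u/c_i)-g(y_i)\big)$. Since $g(O)=O$, we have the Pexider equation
\[
\sum_i\varphi_i(u_i)=0\qquad\text{for all small $u_1,\dots,u_n$ with }\sum_iu_i=0 .
\]
Taking two nonzero variables gives $\varphi_i(u)=-\varphi_j(-u)$ for $i\ne j$. As $n\ge3$, all the $\varphi_i$ agree near $0$ with one odd function. Taking three nonzero variables shows that this function is additive near $0$, and by continuity it is linear there. So $g$ is affine near each $y_i$, with a slope $\alpha(g)$ that does not depend on $i$. Writing $g=(g\circ h)\circ h^{-1}$, we see that $g$ is affine near $h(y_i)$ for every $h\in\HH$. Hence $g$ is affine on all of $I_i$.

If $K\ne\emptyset$, each $I_i$ has a finite endpoint $a_i$, and $g(y_i)=a_i+\alpha(g)(y_i-a_i)$. Then $O$ lies in a line, although its dimension is at least $2$. If $K=\emptyset$, then $\HH$ is a convex subset of $\Aff$ of dimension $2$. It is then an open subgroup of the connected group $\Aff$, so $\HH=\Aff$. Both cases are impossible.
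\end{proof}

\begin{lemma}\label{lem:interp}
If $y\in\R^n$ is compatible with $x\in\R^n$, then $y$ lies in the closure of the orbit of $x$. Consequently, a warp that fixes $K$ pointwise and commutes with each link on its gap is a limit of elements of $\HH$.
\end{lemma}

\begin{proof}
Put $z^t=(1-t)x+ty$ for $0\le t<1$. By compatibility, each quantity $z_i^t-a$ or $z_j^t-\theta(z_i^t)$ arising in (C1) or (C2) is negative, zero or positive independently of $t$. Thus $z_i^t=x_i$ if $x_i\in K$, and otherwise $z_i^t$ stays in the gap of $x_i$. Moreover, the same pairs of coordinates are linked, by the same links, for all $t$.

Choose a maximal set $B$ of indices such that the points $x_i$, $i\in B$, lie outside $K$ and no two are linked. By Lemma \ref{lem:orbit}, each tuple $(z_i^t)_{i\in B}$ has an open orbit. Since $[0,1)$ is connected, these tuples all lie in one orbit. So for each $t$ there is $g\in\HH$ with $z_i^t=g(x_i)$ for $i\in B$. For any other index $j$, either $x_j\in K$, or $x_j=\theta(x_i)$ with $i\in B$ and $\theta$ a link. In the first case $z_j^t=x_j=g(x_j)$, and in the second $z_j^t=\theta(g(x_i))=g(x_j)$. Hence $z^t$ lies in the orbit of $x$, and we let $t\to1$.

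If $h$ is a warp as in the second assertion, then $h(x)$ is compatible with $x$ for every tuple $x$. Applying the first assertion to the first $n$ rationals, for each $n$, gives a sequence in $\HH$ that converges to $h$ on $\mathbb Q$.
\end{proof}

\subsection{Monotone networks}
The following lemma is of a standard type (compare \cite{Duf,Rh}). We prove it in the form used above.

\begin{lemma}\label{lem:net}
For every network there are unique warps $\sigma_1=\id,\sigma_2,\dots,\sigma_n$ such that the equilibria are the vectors $(\sigma_i(x))_i$, $x\in\R$. These warps fix every common fixed point of the $g_{ij}$, and they depend continuously on the $g_{ij}$. If the $g_{ij}$ are $C^r$ diffeomorphisms, jointly $C^r$ in $x$ and finitely many parameters, then so are the $\sigma_i$.
\end{lemma}

\begin{proof}
Let $B_i(x)$ be the left side of \eqref{eq:net} minus the right side. Then $\sum_iB_i=0$, and for a set $A$ of nodes,
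\begin{equation}\label{eq:cut}
\sum_{i\in A}B_i(x)=\sum_{i\in A,\ j\notin A}\big(\lambda_{ij}g_{ij}(x_i)-\lambda_{ji}g_{ji}(x_j)\big).
\end{equation}
If $A$ is nonempty and proper, the total weights leaving and entering $A$ are equal, and they are positive by connectedness. This gives a comparison principle: if $B(x)=B(x')$, then $A=\{i:x_i>x_i'\}$ is empty or contains every node. Indeed, otherwise \eqref{eq:cut} would be strictly larger at $x$ than at $x'$.

It follows that the continuous map $\Psi(x)=(x_1,B_2(x),\dots,B_n(x))$ is injective. It is also proper. To see this, suppose that $\Psi$ is bounded along an unbounded sequence, and pass to a subsequence along which each coordinate converges in $[-\infty,\infty]$. Say that the set $A$ of coordinates tending to $+\infty$ is nonempty, the other case being symmetric. Then $1\notin A$, and \eqref{eq:cut} tends to $+\infty$, which is a contradiction. By invariance of domain, $\Psi$ is therefore a homeomorphism of $\R^n$.

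Set $(\sigma_i(x))_i=\Psi^{-1}(x,0,\dots,0)$. Each $\sigma_i$ is continuous, and it is strictly increasing by the comparison principle. It is onto, because any node can play the role of node $1$. If $a$ is a common fixed point of the $g_{ij}$, then $(a,\dots,a)$ is an equilibrium, so $\sigma_i(a)=a$.

For a convergent sequence of tuples of warps, the argument used for properness shows that the equilibria with a given first coordinate stay bounded. Their limit points are equilibria of the limiting network, so uniqueness gives continuous dependence.

In the differentiable case, $D\Psi(x)$ is the map $\Psi$ of the network with linear warps $\xi\mapsto g_{ij}'(x_i)\xi$, and is therefore invertible. The implicit function theorem gives the regularity of the $\sigma_i$. Exchanging the roles of nodes $1$ and $i$ gives the regularity of $\sigma_i^{-1}$.
\end{proof}

\end{document}
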